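# ESTIMATING THE PROBABILITY THAT A RANDOM MINIMUM SPANNING TREE MEETS A BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract** Let the edge costs of a graph be independent random variables, and let α be the probability that some spanning tree costs at most a given budget. We estimate α with relative error ε, however small α is, and without relaxing the budget. The algorithm is randomized and runs in time polynomial in the input size and 1/ε in three cases: finite distributions whose least values have at least inverse polynomial probability; exponential costs, or uniform costs starting at zero, with arbitrary scales; and normal costs with a common variance, where the time is also polynomial in log(1/α). The main step shows that, for the finite distributions to which these cases reduce, the Chernoff bound is tight up to a polynomial factor. For arbitrary finite or normal distributions, the time is a polynomial times $\alpha^{-\eta}$ for any fixed η>0. The algorithms extend to matroids, for which we show that no fully polynomial scheme covers all finite distributions. Approximating 1−α with relative error is NP-hard.

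## 1. Introduction

Ishii, Shiode and Nishida [13] studied the trade-off between the budget $f$ for a spanning tree and the probability α of meeting it. They fix the tree before the costs are seen, and solve the problem for normal costs and α>1/2. For general distributions, Li and Yuan [18] approximate the best fixed tree, with an additive error in α and a relaxed budget.

This paper treats the same trade-off when the tree is chosen after the costs are seen. It is then given by the distribution function of the minimum spanning tree cost $W$, which also bounds the level attainable by any fixed tree. Exact evaluation is #P-hard, since it includes network reliability [20]. Known methods include exact algorithms of exponential worst-case time [1,16], bounding distributions [12,14], and approximation schemes for moments [7]. Simulation needs about 1/α trials. Schemes with relative error are known in two extreme cases. In all-terminal reliability [2,10] there is a network but no addition of costs. In knapsack counting and its extensions [17,19] costs are added but there is no network. We know of no earlier polynomial scheme that handles both together, even for costs uniform on {0,1,2}.

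Our estimator uses exponential tilting, a classical device [21] that has also been applied to knapsack counting [5]. The tilted distribution can be sampled by the theory of log-concave polynomials [2,3,4,8]. Sampling alone is not enough, because the tilted distribution may have almost no mass just below $f$. The new step is Theorem 1, which uses the expansion of the sampling walk to exclude such a gap.

Section 2 states the problems and the conditions on the costs. Section 3 introduces the tilted distribution and proves Theorem 1. Section 4 gives the algorithm. Section 5 treats arbitrary distributions, including a version in which α is a decision variable as in [13], and proves two negative results. Section 6 lists what remains open.

## 2. Problem Formulation

Let $G$ be a connected multigraph with $m\ge1$ edges and no loops. The costs $c_e$ are independent, with distribution functions $F_e$. Put

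$$W=\min_{T:\ \text{spanning tree}}\ \sum_{e\in T}c_e,\qquad \alpha(f)=\Pr\{W\le f\}.$$

For rational $f$, $\lambda>0$ and $0<\varepsilon<1$ we consider two problems.

$P_f$: Find $\tilde\alpha$ with $|\tilde\alpha-\alpha(f)|\le\varepsilon\,\alpha(f)$.

$P^\lambda$: Minimize $f-\lambda\ln\alpha$ subject to $\Pr\{W\le f\}\ge\alpha>0$.

An algorithm *solves* a problem in a given time if, with probability at least 3/4, it stops within that time with a correct answer. All positive results below hold with the same proofs for the bases of a loopless matroid given by an independence oracle.

An instance is *finite* if each $F_e$ is given by a list of rational values and probabilities. Continuous costs are reduced to this case in the Appendix. The binary length of the input is denoted by $L$. For $K\ge1$, a finite instance is *$K$-regular* if it satisfies one of the following conditions.

**(C1)** There are numbers $\mu_e$ and a nondecreasing log-concave function $H:\mathbb R\to[0,\infty)$ such that $H(x-\mu_e)/K\le F_e(x)\le H(x-\mu_e)$ for all $e$ and $x$.

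**(C2)** All costs are nonnegative, and $F_e(2x)\le KF_e(x)$ for all $e$ and all $x\ge0$.

Taking for $H$ the indicator of $[0,\infty)$, we see that (C1) includes the following case.

**(C0)** Each $c_e$ takes its least value with probability at least $1/K$.

For example, empirical distributions of at most $K$ observations satisfy (C0).

We now rewrite a finite instance in terms of a random set. Let $c_e$ have values $x_1<\dots<x_k$. Replace $e$ by parallel copies, which are present independently of each other.

- One *permanent* copy has cost $x_k$ and is always present.
- For each $i<k$, write $\Pr\{c_e>x_i\mid c_e\ge x_i\}=2^{-s}r$ with an integer $s\ge0$ and $1/2\le r<1$. Create $s+1$ *optional* copies of cost $x_i$. Of these, $s$ are present with probability 1/2 and one with probability $1-r$.

The least cost of a present copy of $e$ has distribution $F_e$, and we identify it with $c_e$.

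Let $U$ be the set of optional copies. Its size $N$ is polynomial in $L$. By adding optional copies of cost $x_k$ and probability 1/2, we may assume $N\ge\max(m,2)$. Suppose $j\in U$ is a copy of $e$ with cost $w_j$ and probability $h_j$. Then $h_j\le\min\{1/2,F_e(w_j)\}$, so its odds satisfy

$$o_j:=\frac{h_j}{1-h_j}\le\min\{1,\ 2F_e(w_j)\}.\tag{2.1}$$

For $S\subseteq U$, let $P(S)$ be the probability that exactly the optional copies in $S$ are present, and let $W(S)$ be the resulting value of $W$. Let $S_t$ consist of the present copies, including permanent ones, of cost at most $t$. By the greedy algorithm, a minimum tree has exactly $\operatorname{rk}S_t$ copies of cost at most $t$, where rk denotes rank. Hence

$$W(R)-W(S)=\int_{-\infty}^{\infty}(\operatorname{rk}S_t-\operatorname{rk}R_t)\,dt.\tag{2.2}$$

Let $b_e(R)$ be the least $t$ such that $R_t$ spans $e$, that is, connects its ends. We use two standard facts.

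(a) A copy of $e$ in a minimum tree of $R$ has cost $b_e(R)$.

(b) Adding to $R$ a copy of $e$ of cost $x$ lowers $W$ by $\max\{b_e(R)-x,0\}$. If this is positive, a new minimum tree is obtained from an old one by a single exchange.

## 3. The Tilted Distribution and Its Auxiliary Walk

For $\theta\ge0$ define

$$C(\theta,f)=\mathrm E\exp(\theta(f-W)),\qquad \pi_\theta(S)=\frac{P(S)\exp(\theta(f-W(S)))}{C(\theta,f)}.$$

Here $C(\theta,f)$ is the Chernoff bound for $\alpha(f)$. The distribution $\pi_\theta$ does not depend on $f$. We have

$$\alpha(f)=C(\theta,f)\,a(\theta,f),\qquad a(\theta,f):=\mathrm E_{\pi_\theta}\big[\exp(\theta(W-f))\,\mathbf 1\{W\le f\}\big].\tag{3.1}$$

The variable in brackets lies in $[0,1]$. Our aim is to sample from $\pi_\theta$ and to show that $a(\theta,f)$ is not too small for some θ. We write $\pi$ for $\pi_\theta$ and $R+j$ for $R\cup\{j\}$.

**Property 1.** Fix $R\subseteq U$. For distinct $i,j\notin R$ put

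$$u_{ij}=W(R)+W(R+i+j)-W(R+i)-W(R+j).$$

Then $u_{ij}\ge0$, and $u_{ik}\ge\min(u_{ij},u_{jk})$ for distinct $i,j,k\notin R$.

**Proof:** Let $I_{ij}$ be the set of $t\ge\max(w_i,w_j)$ for which $i$ and $j$ are parallel non-loops after contracting $R_t$. By (2.2), $u_{ij}$ is the length of $I_{ij}$.

Once $R_t+i$ and $R_t+j$ have the same span, they do so for all larger $t$. Thus a nonempty $I_{ij}$ is an interval, and it ends at the first $t$ for which $R_t$ spans $j$. So if $I_{ij}$ and $I_{jk}$ are both nonempty, one contains the other. Parallelism is transitive, so $I_{ik}$ contains the smaller one. □

The *auxiliary walk* moves from $S\subseteq U$ as follows. Choose $i\in U$ uniformly and put $R=S\setminus\{i\}$. Give weight $(N-|R|)\pi(R)$ to $R$, and weight $\pi(R+j)$ to $R+j$ for each $j\notin R$. Move to one of these sets with probability proportional to its weight.

We use the following known result.

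**Fact** ([4] and [2, Theorem 1.1]). Let ν be a distribution that is positive on all $N$-element subsets of a finite set. Suppose that for every $(N-2)$-element set $A$, the quadratic form $\sum_{a\ne b;\ a,b\notin A}\nu(A+a+b)z_az_b$ has at most one positive eigenvalue. Consider the walk that deletes a uniformly chosen element and then adds an element with probability proportional to the resulting value of ν. This walk is reversible for ν and has spectral gap at least $1/N$. Started at $Y$, it is within total variation distance δ of ν after $\lceil N\ln(1/(\delta\nu(Y)))\rceil$ steps.

(By [4] the hypothesis makes the generating polynomial of ν strongly log-concave, which is the assumption of [2].)

**Lemma 1.** The auxiliary walk is reversible for π and has spectral gap at least $1/N$. Started at $U$, it is within distance δ of π after $\lceil N\ln(1/(\delta P(U)))\rceil$ steps.

The log-concavity behind this lemma is a case of a theorem of Ardila-Mantilla et al. [3], which answers a question of Eur and Huh [8]. We verify it directly.

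**Proof:** Add $N$ dummy elements to $U$. For an $N$-element set $Y$ put $\nu(Y)=\pi(Y\cap U)/\binom N{|Y\cap U|}$. Under ν, the set $Y\cap U$ has distribution π. Since $(s+1)\binom N{s+1}=(N-s)\binom Ns$, the walk of the Fact moves $Y\cap U$ exactly as the auxiliary walk does. Also $\nu(U)=\pi(U)\ge P(U)$, because $U$ minimizes $W$. It remains to check the hypothesis of the Fact.

Let $|A|=N-2$, $R=A\cap U$, $s=|R|$ and $k=N-s$. Outside $A$ there are $s+2$ dummies and $k$ elements of $U$. Let $y$ be the sum of $z_a$ over these dummies. Put $x_j=z_j\pi(R+j)/\pi(R)$ for $j\in U\setminus R$, and $X=\sum_jx_j$. The quadratic form, multiplied by $\binom Ns/\pi(R)$, equals

$$\sum_{a\ne b\ \text{dummies}}z_az_b+\frac{2(s+1)}k\,yX+\frac{(s+1)(s+2)}{k(k-1)}\sum_{i\ne j}\exp(-\theta u_{ij})x_ix_j.\tag{3.2}$$

By the Cauchy–Schwarz inequality the first sum is at most $\frac{s+1}{s+2}y^2$.

Let ξ be exponential with mean 1. Call $i$ and $j$ equivalent if $i=j$ or $\theta u_{ij}>\xi$. By Property 1 this is an equivalence relation, and it has at most $k$ classes. Therefore

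$$\sum_{i\ne j}\exp(-\theta u_{ij})x_ix_j=\mathrm E_\xi\Big[X^2-\sum_{\text{classes }B}\Big(\sum_{j\in B}x_j\Big)^2\Big]\le\frac{k-1}kX^2 .$$

Hence (3.2) is at most $\frac{s+1}{s+2}\big(y+\frac{s+2}kX\big)^2$. It is thus nonpositive on a hyperplane and has at most one positive eigenvalue. □

Let $\mathcal G$ be a family of subsets of $U$ closed under taking supersets. Call $(S,S')$ a *crossing pair* if

$$S\in\mathcal G,\qquad S'\notin\mathcal G,\qquad |S\setminus S'|=1,\qquad |S'\setminus S|\le1.$$

Its *core* is $R=S\cap S'$, and $R\notin\mathcal G$. Each set is a member of at most $N^2$ crossing pairs, and is the core of at most $N^2$.

**Lemma 2.** $\displaystyle\ \pi(\mathcal G)(1-\pi(\mathcal G))\le N\sum_{\text{crossing pairs}}\min\{\pi(S),\pi(S')\}.$

**Proof:** By Lemma 1, the left side is at most $N$ times the stationary probability of a step out of $\mathcal G$. Such a step follows a crossing pair and passes through its core. Let $\omega\le N\pi(S')$ be the weight given to $S'$ at the core. The weight given to $S$ is $\pi(S)$. So the stationary probability of this step is at most

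$$\frac{\pi(S)}N\cdot\frac{\omega}{\pi(S)+\omega}\le\min\{\pi(S),\pi(S')\}.\qquad\square$$

**Theorem 1.** Let the instance be $K$-regular and let $\alpha(f)>0$. Put $\Gamma=2^{13}K^2N^{11}$. Then there is $\theta\ge0$ with

$$\alpha(f)\le C(\theta,f)\le\Gamma\,\alpha(f).$$

**Proof:** The first inequality holds for every θ. If $\alpha(f)\ge1/2$, take $\theta=0$. Otherwise, note that $\pi_\theta\{W\le f\}$ is continuous in θ and tends to 1 as $\theta\to\infty$. Fix $\theta>0$ for which it equals 1/2, and write $C=C(\theta,f)$.

*Case (C1).* Apply Lemma 2 to $\mathcal G=\{S:W(S)\le f\}$. For $R\notin\mathcal G$ put

$$\Delta(R)=W(R)-f>0,\qquad s(R)=\max_e\,(b_e(R)-\mu_e),\qquad \varphi_R(t)=H(s(R)-t)\exp(\theta t).$$

The function $\varphi_R$ is log-concave. Let $\rho=1/(16N^4)$, and call $R$ *exceptional* if $H(s(R))<\rho$.

First let a crossing pair have an exceptional core $R$, with $S=R+j$. By (b), adding $j$ displaces a copy $i$ of some edge $e$ from a minimum tree of $R$. By (a) and (C1),

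$$F_e(w_i)\le H(b_e(R)-\mu_e)<\rho.$$

So $i$ is optional, and $o_i<2\rho$ by (2.1). Moreover $W(S-i)=W(S)$, and hence $\pi(S)=o_i\,\pi(S-i)$. Summing over $i$ and $S-i$, we find that all such sets $S$ together have π-measure at most $2N\rho$. These pairs therefore contribute at most $N\cdot N^2\cdot2N\rho=1/8$ to the right side of Lemma 2.

Next let the core $R$ not be exceptional. Let $Q$ be $R$ or a set $R+j$, and put $g=W(R)-W(Q)$. We claim that

$$\pi(Q)\le\rho^{-1}\pi(R)\,\varphi_R(g).\tag{3.3}$$

If $g=0$, then $\pi(Q)\le\pi(R)$ by (2.1), and $\varphi_R(0)\ge\rho$. If $g>0$ and $j$ is a copy of $e$, then $w_j=b_e(R)-g$ by (b). Hence $o_j\le2H(s(R)-g)$, and $\pi(Q)=\pi(R)\,o_j\exp(\theta g)\le2\pi(R)\varphi_R(g)$. This proves (3.3).

The value of $g$ is at least $\Delta(R)$ for $Q=S$ and less than $\Delta(R)$ for $Q=S'$. Between two points, a log-concave function is at least the smaller of its values there. So

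$$\min\{\pi(S),\pi(S')\}\le\frac{\pi(R)\,\varphi_R(\Delta(R))}{\rho}=\frac{P(R)\,H(s(R)-\Delta(R))}{\rho\,C}\le\frac{K\,P(R)}{\rho\,C}\sum_eF_e\big(b_e(R)-\Delta(R)\big).\tag{3.4}$$

For each edge $e$ we have

$$\sum_{R\notin\mathcal G}P(R)\,F_e\big(b_e(R)-\Delta(R)\big)\le\alpha(f).\tag{3.5}$$

To see this, draw $R$ from $P$ and an independent cost $c'_e$ from $F_e$. By (b), the left side is the probability that $W(R)>f$ and that a new copy of $e$ of cost $c'_e$ brings the minimum down to at most $f$. In that event the new minimum tree uses the new copy, and hence no other copy of $e$. So the cost vector with $c_e$ replaced by $c'_e$ has $W\le f$. This vector has the original distribution, which proves (3.5).

Lemma 2, (3.4) and (3.5) now give

$$\frac14\le\frac18+N^3\cdot\frac{Km\,\alpha(f)}{\rho\,C}.$$

Since $m\le N$, we obtain $C\le128KN^8\alpha(f)$.

*Case (C2).* Let $M(S)=\max_eb_e(S)$, which is the largest cost in a minimum tree. We first show that for $t>0$,

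$$\pi\{M>t\}\le2mK\exp(-\theta t/2).\tag{3.6}$$

Fix $e$ and condition on the costs of the other edges. Then $W$ is a constant plus $\min(c_e,\beta)$. Here β is the least level at which the other edges span $e$, with $\beta=\infty$ if they never do. The edge $e$ lies in a minimum tree only if $c_e\le\beta$.

Put $z=\mathrm E\exp(-\theta\min(c_e,\beta))$, with $c_e$ drawn from $F_e$. Then $z\ge F_e(x)\exp(-\theta x)$ for every $x$. So for $x\ge0$,

$$F_e(x)\le KF_e(x/2)\le Kz\exp(\theta x/2).$$

The conditional π-probability of $t<c_e\le\beta$ is therefore at most

$$\frac1z\,\mathrm E\big[\exp(-\theta c_e)\mathbf 1\{c_e>t\}\big]\le\frac1z\int_t^\infty\theta\exp(-\theta x)F_e(x)\,dx\le2K\exp(-\theta t/2).$$

Summing over $e$ gives (3.6).

Choose $t$ with $\exp(\theta t/2)=32KN^4$, so that $\pi\{M>t\}\le1/(16N^3)$. Put $J=\pi\{f-t<W\le f\}$. We claim that $J\ge1/(8N^3)$.

We may assume $J<1/4$. Then $\mathcal G=\{S:W(S)\le f-t\}$ has measure between 1/4 and 1/2. Take a crossing pair with $S\setminus S'=\{j\}$. Since $S\subseteq S'+j$ and $w_j\ge0$, (b) gives

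$$f-t<W(S')\le W(S'+j)+M(S')\le f-t+M(S').$$

So either $f-t<W(S')\le f$ or $M(S')>t$. Lemma 2 yields

$$\frac3{16}\le N^3\big(J+\pi\{M>t\}\big)\le N^3J+\frac1{16},$$

which proves the claim. Finally $a(\theta,f)\ge J\exp(-\theta t)\ge1/\Gamma$, and (3.1) completes the proof. □

**Remark 1.** The factor Γ must grow as a power of $K$. Take one edge, with cost 0 with probability $p$ and cost 2 otherwise. Then $\alpha(1)=p$, while $C(\theta,1)\ge2\sqrt{p(1-p)}$ for all θ.

## 4. Algorithm for $P_f$

Scale the costs and $f$ so that all costs are integers. Put

$$V=W-W(U)\ge0,\qquad Z(\theta)=\mathrm E\exp(-\theta V),$$

so that $C(\theta,f)=\exp(\theta(f-W(U)))\,Z(\theta)$. Let $\Lambda=\lceil\log_2(1/P(U))\rceil$, which is polynomial in $L$. Then $\exp(-\Lambda)\le P(U)\le Z(\theta)\le1$.

We use a standard annealing schedule (see [22]):

$$\theta_0=0,\qquad\theta_1=\frac1{V(\emptyset)+1},\qquad\theta_{i+1}=\Big(1+\frac1\Lambda\Big)\theta_i\quad(i\ge1).$$

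It ends at the first $\theta_\ell\ge\Lambda$, so $\ell$ is polynomial in $L$. Put $\theta_{\ell+1}=\infty$.

**Property 2.** If $\theta_i\le\theta\le\theta_{i+1}$, then $Z(\theta)\ge Z(\theta_i)/3$.

**Proof:** For $i=0$ we have $\theta V\le1$. For $1\le i<\ell$, Jensen's inequality gives

$$Z(\theta)\ge Z(\theta_{i+1})\ge Z(\theta_i)^{1+1/\Lambda}\ge Z(\theta_i)\exp(-1).$$

For $i=\ell$, since $V$ is an integer, $Z(\theta_\ell)\le\Pr\{V=0\}+\exp(-\Lambda)\le2\Pr\{V=0\}\le2Z(\theta)$. □

**[Algorithm]**

Step 0: If $f<W(U)$, output 0 and stop. Otherwise compute $\theta_0,\dots,\theta_\ell$.

Step 1: For each $i<\ell$, estimate $Z(\theta_{i+1})/Z(\theta_i)=\mathrm E_{\pi_{\theta_i}}\exp(-(\theta_{i+1}-\theta_i)V)$ by a sample mean, with additive error $\varepsilon/(30\ell)$. Let $\tilde Z_i$ be the product of the first $i$ estimates.

Step 2: For each $i\le\ell$, estimate $a(\theta_i,f)$ by a sample mean $\tilde a_i$, with additive error $\varepsilon/(30\Gamma)$.

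Step 3: Choose $i$ with the largest $\tilde a_i$, and output $\exp(\theta_i(f-W(U)))\,\tilde Z_i\,\tilde a_i$.

Every sample comes from an independent run of the auxiliary walk started at $U$.

**Theorem 2.** Given $K$ and a $K$-regular instance, the algorithm solves $P_f$ in time polynomial in $L$, $K$ and $1/\varepsilon$.

**Proof:** (Validity) Step 0 outputs 0 exactly when $\alpha(f)=0$. Suppose $\alpha(f)>0$ and that all estimates have the stated accuracy.

Take θ from Theorem 1, and let $\theta_k$ be the largest point of the schedule not exceeding it. Since $f\ge W(U)$, Property 2 gives $C(\theta_k,f)\le3C(\theta,f)$. Hence $a(\theta_k,f)\ge1/(3\Gamma)$.

The index $i$ chosen in Step 3 thus has $\tilde a_i\ge9/(30\Gamma)$. So $\tilde a_i$ is within a factor $\exp(\pm\varepsilon/8)$ of $a(\theta_i,f)$. Each ratio in Step 1 is at least 1/3, so $\tilde Z_i$ is within a factor $\exp(\pm\varepsilon/9)$ of $Z(\theta_i)$. By (3.1), the output is within a factor $\exp(\pm\varepsilon/4)$ of $\alpha(f)$.

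(Complexity) We estimate $2\ell+1$ means of variables with values in $[0,1]$. By Hoeffding's inequality, $O((\ell+\Gamma)^2\varepsilon^{-2}\log(2\ell))$ exact samples for each make all estimates accurate with probability at least 7/8.

By Lemma 1, a sample within distance δ of the exact distribution takes $O(N(\Lambda+\log(1/\delta)))$ steps. Each step needs at most $N+1$ minimum tree computations. After dividing the weights of a step by the largest one, we can compute its probabilities to any inverse polynomial additive accuracy in polynomial time. The same holds for the averaged variables. Choose δ and this accuracy so that the whole experiment is within total variation distance 1/8 of exact sampling. □

**Corollary 1.** For independent costs with rational parameters, $P_f$ can be solved in the following times.

(i) Finite distributions satisfying (C0): polynomial in $L$, $K$ and $1/\varepsilon$.

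(ii) Each $c_e$ exponential with mean $s_e$ or uniform on $[0,s_e]$, where $s_e>0$: polynomial in $L$ and $1/\varepsilon$.

(iii) Normal costs with arbitrary means and a common standard deviation $\sigma>0$: polynomial in $L$, $1/\varepsilon$ and $\log(1/\alpha(f))$.

**Proof:** Part (i) is a case of Theorem 2. The Appendix reduces (ii) to (C2) with $K=5$, and (iii) to (C1) with $K=4$. □

**Remark 2.** Part (i) also gives a fully polynomial scheme for the number $n_f$ of bases of weight at most $f$ in a matroid of rank $r$, with weights written in binary. Let each element cost its weight with probability $p=\varepsilon/m$, and a prohibitive amount otherwise. Then $(1-\varepsilon)n_fp^r\le\alpha(f)\le n_fp^r$.

## 5. Arbitrary Distributions and Limits of Approximation

Without regularity, the cost $1/\alpha$ of simulation can still be reduced to an arbitrarily small power.

**Theorem 3.** Fix $0<\eta\le1$. Consider a finite instance with $\alpha(f)>0$, or independent normal costs with arbitrary rational means and positive rational standard deviations. Then $P_f$ can be solved in time $O\big((L/\varepsilon)^{O(1/\eta)}\,\alpha(f)^{-\eta}\big)$.

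**Proof:** Consider a finite instance, write $\alpha=\alpha(f)$, and fix an integer $k\ge1$. We work in rounds $s=1,2,\dots$. In round $s$, call $j\in U$ *rare* if $h_j<2^{-s}/N$. Let $\alpha_s$ be the probability that $W\le f$ and at most $k$ rare copies are present. By the union bound,

$$\alpha_s\le\alpha\le\alpha_s+2^{-s(k+1)}.$$

Enumerate the at most $(N+1)^k$ sets of at most $k$ rare copies. Conditioned on exactly one such set being present, the costs remain independent and satisfy (C0) with $K=2^sN$. Theorem 2 therefore gives an estimate $\tilde\alpha_s$ of $\alpha_s$ with relative error $\varepsilon/4$. By taking medians of repeated runs, we make the failure probability of round $s$ at most $2^{-s-2}$.

Stop and output $\tilde\alpha_s$ as soon as $2^{-s(k+1)}\le\varepsilon\tilde\alpha_s/4$. If no round fails, then $\tilde\alpha_s\le(1+\varepsilon/4)\alpha$ and $\alpha\le(1+\varepsilon)\tilde\alpha_s$, as required.

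We stop at the latest when $2^{-s(k+1)}\le\varepsilon\alpha/8$, because then $\tilde\alpha_s\ge\alpha/2$. So $K\le2N(8/(\varepsilon\alpha))^{1/(k+1)}$ throughout. Taking $k$ to be a sufficiently large multiple of $1/\eta$ gives the stated time.

For normal costs, apply this with $\eta/2$ to the finite instance of the Appendix. The resulting fixed power of $\log(1/\alpha)$ is $O(\alpha^{-\eta/2})$. □

When the probability level is a decision variable, no regularity is needed for a fully polynomial scheme. The argument is related to the estimation of counts from Gibbs samples in [11].

**Theorem 4.** For every finite instance one can find, with probability at least 3/4 and in time polynomial in $L$ and $1/\varepsilon$, a feasible solution of $P^\lambda$ whose value is within $\varepsilon\lambda$ of the optimum.

**Proof:** Scale λ together with the costs, and put $\theta=1/\lambda$. By (3.1), $f-\lambda\ln\alpha(f)$ equals a constant minus $\lambda\ln a(\theta,f)$. So we must maximize $a(\theta,f)$ over $f$. The maximum $a^*$ is attained at one of the at most $2^N$ values $f_1<f_2<\cdots$ of $W$.

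Put $\alpha_k=\alpha(f_k)$ and $\alpha_0=0$. Then $\pi_\theta\{W=f_k\}=a(\theta,f_k)(\alpha_k-\alpha_{k-1})/\alpha_k$. Summing over $k$ gives

$$1\le a^*\sum_k\frac{\alpha_k-\alpha_{k-1}}{\alpha_k}\le a^*\Big(1+\ln\frac1{\alpha_1}\Big)\le a^*(1+\Lambda).$$

Draw $O(N\Lambda^2/\varepsilon^2)$ samples from $\pi_\theta$. By Hoeffding's inequality and the union bound, with probability at least 7/8 their means approximate all $a(\theta,f_k)$ within $\varepsilon/(20(1+\Lambda))\le\varepsilon a^*/20$. As a function of $f$, the sample mean is largest at a sampled value $\hat f$ of $W$. This value satisfies $a(\theta,\hat f)\ge(1-\varepsilon/10)a^*$.

Estimate $Z(\theta)$ as in Step 1, with failure probability at most 1/8, using the points of the schedule below θ followed by θ itself. Property 2 covers the last ratio too. By (3.1) we obtain $\hat\alpha$ within a factor $\exp(\pm\varepsilon/4)$ of $\alpha(\hat f)$. The pair $(\hat f,(1-\varepsilon/4)\hat\alpha)$ is feasible, and its value exceeds the optimum by at most $\lambda(\varepsilon/9+\varepsilon/4+\varepsilon/3)<\varepsilon\lambda$. □

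For matroids, Theorem 2 cannot be extended to all finite instances. The proof uses the matroids of Doron-Arad, Kulik and Shachnai [6].

**Theorem 5.** For matroids given by an independence oracle, solving $P_f$ with $\varepsilon=1/2$ requires $2^{\Omega(m)}$ queries. This holds even for two-valued costs with $L$ polynomial in $m$ and $\log(1/\alpha(f))=O(m^3)$.

**Proof:** Let the elements be $1,\dots,m$, with $m=2r$ large. Choose an integer $f$ such that the family $\mathcal B$ of $r$-sets with sum $f$ has at least $\binom{2r}r/(r^2+1)$ members. Let $M_0$ have as bases all $r$-sets outside $\mathcal B$. For $B\in\mathcal B$, let $M_B$ have $B$ as one further base. These are matroids by [6, Lemma 2.2].

Put $\beta=2^{-m-2}$. Let element $e$ cost $e$ with probability $\beta^{m+1-e}$, and $f+1$ otherwise. A base with sum $v>f$ never meets the budget. A base with sum $v\le f$ meets it with probability $\beta^{r(m+1)-v}$.

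Put $\gamma=\beta^{r(m+1)-f}$. Then $\alpha(f)\ge\gamma$ for $M_B$, while $\alpha(f)\le2^m\beta\gamma=\gamma/4$ for $M_0$. In both cases the base $\{1,\dots,r\}$ gives $\log(1/\alpha(f))=O(m^3)$.

A correct estimate distinguishes $M_0$ from $M_B$, and their oracles differ only on $B$. So on $M_0$ the algorithm must query each $B\in\mathcal B$ with probability at least 1/2. Its expected number of queries is at least $|\mathcal B|/2$. □

In network reliability the complementary probability can also be approximated [15]. This does not carry over to $W$.

**Theorem 6.** Unless NP = RP, no randomized polynomial algorithm estimates $\Pr\{W>f\}$ with relative error 1/2. This holds even on multigraphs in which every cost is uniform on $\{0,1\}$.

**Proof:** Given a connected graph with $m_0$ edges and an integer $k$, it is NP-hard to find the least number κ of edges whose deletion leaves at least $k$ components [9].

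Replace each edge by $t=m_0+2$ parallel edges with costs uniform on $\{0,1\}$. Then $W+1$ is the number of components formed by the edges of cost 0. Hence

$$2^{-t\kappa}\le\Pr\{W>k-2\}\le2^{m_0}\,2^{-t\kappa}.$$

The ranges for consecutive values of κ are separated by a factor 4, so the estimate determines κ. □

## 6. Conclusion

For regular costs, the lower tail of the minimum spanning tree cost agrees with its Chernoff bound up to a polynomial factor, and it can therefore be estimated with relative error in polynomial time. For arbitrary finite distributions, $P^\lambda$ has a fully polynomial scheme and $P_f$ costs only an arbitrarily small power of $1/\alpha$. We have not tried to reduce the degrees of the polynomials.

Two questions remain open. Theorem 5 does not apply to graphs, and we do not know whether $P_f$ on graphs has a fully polynomial scheme for all finite distributions, or for normal costs with unequal variances. For matroids, the exact dependence on α between the bounds of Theorems 3 and 5 is also unknown.

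## Appendix. Transformation of Continuous Costs into Finite Ones

Let $\underline\alpha$ be a known rational number with $0<\underline\alpha\le\alpha(f)$. Put $\delta=\varepsilon/(20m)$ and $\tau=\delta\underline\alpha$. Below we construct distribution functions $F'_e$ with finite rational support such that

$$F'_e\le(1+\delta)F_e+\tau,\qquad F_e\le(1+\delta)F'_e+\tau.\tag{A1}$$

Given the other costs, the event $W\le f$ has the form $c_e\le x$ with $x\in[-\infty,\infty]$. Replacing the distributions one at a time, we see that the new probability $\alpha'$ satisfies

$$\alpha'\le(1+\delta)^m(\alpha(f)+m\tau),\qquad\alpha(f)\le(1+\delta)^m(\alpha'+m\tau).$$

In both constructions the positive values of $F'_e$ are at least $\tau^{O(1)}$. So we can replace them by rationals of polynomial length within a factor $1+\delta$, keeping $F'_e$ a distribution function. This changes $\alpha'$ by a factor of at most $(1+\delta)^m$. Altogether $|\alpha'-\alpha(f)|\le\varepsilon\alpha(f)/5$, and it suffices to estimate $\alpha'$ with relative error $\varepsilon/2$.

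**Exponential and uniform costs.** If $f\le0$, then $\alpha(f)=0$. Otherwise $\alpha(f)\ge\prod_eF_e(f/m)$, and we take

$$\underline\alpha=\prod_e\tfrac12\min\{1,\ f/(ms_e)\}.$$

Let $x_i=\tau s_e(1+\delta)^i$ for $0\le i\le k$, where $k$ is the first index with $F_e(x_k)\ge1-\tau$. Then $k=O(\delta^{-1}\log(1/\tau))$. Round $c_e$ down to the set $\{0,x_0,\dots,x_k\}$.

Since $F_e$ is concave on $[0,\infty)$, we have $F_e(yx)\le yF_e(x)$ for $y\ge1$. Hence $F_e\le F'_e\le(1+\delta)F_e+\tau$, which gives (A1). For $x\ge0$ there are three cases.

- If $2x<x_0$, then $F'_e(2x)=F'_e(x)$.
- If $x_0\le2x<x_k$, then $F'_e(2x)\le F_e(4x)\le4F'_e(x)$.
- If $2x\ge x_k$, then $F'_e(x)\ge F_e(2x)/2\ge1/4$.

So (C2) holds with $K=4$, and with $K=5$ after passing to rationals. The new instance has size polynomial in $L$ and $1/\varepsilon$.

**Normal costs.** Write $c_e=\mu_e+\sigma_eX_e$, where $X_e$ has the standard normal distribution function Φ. Let $q$ be the least positive integer for which the costs $\mu_e-q\sigma_e$ admit a tree of cost at most $f$. Then

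$$\alpha(f)\ge\Phi(-q)^m\ge2^{-3mq^2}=:\underline\alpha .$$

If $q\ge2$, then $W\le f$ forces $X_e<-(q-1)$ for some $e$, so $\alpha(f)\le m\exp(-(q-1)^2/2)$. In all cases $q\le1+\sqrt{2\ln(m/\alpha(f))}$.

Let $A=\lceil\sqrt{2\log_2(1/\tau)}\,\rceil$, so that $\Phi(-A)\le\tau$. Divide $[-A,A]$ into equal parts of length at most $\delta/(2A+2)$, using as few parts as possible. Move $X_e$ to the nearest point of $[-A,A]$ and round it up to this grid.

The derivative of $\ln\Phi$ is at most $A+1$ on $[-A,\infty)$. So Φ changes by a factor of at most $1+\delta$ between adjacent grid points, and (A1) follows. The new instance has size polynomial in $L$, $1/\varepsilon$ and $\log(1/\alpha(f))$.

If all $\sigma_e$ equal σ, then after passing to rationals (C1) holds with $K=4$ and

$$H(x)=2\,\Phi(x/\sigma)\,\mathbf 1\{x\ge-A\sigma\},$$

which is nondecreasing and log-concave.
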